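\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Two observed variables identify total effects and unconfounded hidden mediators in a class of additive models with dense knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that only $X$ and $Z$ are recorded, and that $X$ acts on $Z$ through an unknown DAG of hidden mediators. We describe a class of non-linear additive models in which the marginal $P_{X,Z}$ determines distributions that have never been observed. The noise vector must have a Gaussian component, but may otherwise be arbitrarily dependent. The mechanisms leaving $X$ must grow sublinearly and have dense, pairwise disjoint sets of knots (jumps of a derivative). The other mechanisms must have generic slopes at infinity. The conditions on the mechanisms hold, for instance, for arbitrarily small random perturbations of $\tanh$ networks.

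Within this class, $P_{X,Z}$ determines the distribution of $Z$ under every intervention $do(X=x)$, for any number of hidden mediators and any additive hidden confounding. If the mediators have independent Gaussian noise and their mechanisms also satisfy the knot condition, then $P_{X,Z}$ determines the entire model among models of that kind: the hidden DAG, all mechanisms, and the joint distribution of all variables, up to the names and affine units of the mediators. Here $X$ and $Z$ may still be confounded. With only finitely many knots, the first statement can fail. The results concern exact distributions and provide no finite-sample rates.
\end{abstract}

\section{Introduction}

\citet{JFV} propose to judge a causal model by what it predicts about variables that have not been recorded together. Their scheme reads
\[
\text{observed marginals}\ \longrightarrow\ \text{joint causal model}\ \longrightarrow\ \text{unobserved joint statistics},
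\]
and they justify it by VC theory. They also suggest that the outcome of an intervention is one more unobserved joint statistic. Their bounds do not reach this case, because the predicted data set has to be exchangeable with the observed ones. Neither an intervention nor a variable that nobody has measured meets that requirement. For such targets one needs to know whether the observed marginals \emph{determine} the answer.

\paragraph{What is lost by marginalization.}
The same paper shows, under mild conditions, that two non-linear additive noise mechanisms do not compose to a single one. Its authors regard this as a drawback, since the model class is then not closed under marginalization. But it also means that a hidden mediator leaves a trace in the distribution of the remaining variables. We ask how much can be read from this trace. Under the conditions given below, the answer includes the total causal effect and, if the mediators have independent Gaussian noise, the whole hidden network.

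\subsection{Why can a marginal reveal interventions?}

\begin{example}[a knot as a small experiment]
Let $M=f(X)+\eps_M$ and $Z=g(M)+\eps_Z$, where $M$ is hidden and $X,\eps_M,\eps_Z$ are dependent. The conditional $P_{Z|X=x}$ varies with $x$ for two reasons: the input $f(x)$ changes, and so does the conditional distribution of the noise. If the noise has a Gaussian component, the second kind of variation is smooth. At a point where $f'$ jumps, the derivative of $P_{Z|X=x}$ therefore jumps by a multiple of the response of $Z$ to an infinitesimal \emph{shift of $M$}.

If such points are dense, we learn the direction of this response for all $x$. The response has knots of its own, which carry information about the second-order response, and so on.
\end{example}

Several obstacles separate this observation from a theorem. The sizes of the jumps are unknown, so the scale of $M$ is at first known only up to a non-linear transformation. The smooth part of $f$ could be mistaken for confounding. Finally, $X$ may have many children, and these may influence each other and further hidden nodes.

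\subsection{Our contributions}

We call an additive model \emph{regular} if its noise has a Gaussian component, the mechanisms leaving $X$ are sublinear with dense and disjoint sets of knots, and the other mechanisms have generic asymptotic slopes (Section~\ref{sec:formal}).
\begin{enumerate}[(a)]
\item Among regular models, $P_{X,Z}$ determines all interventional distributions $P_Z^{do(X=x)}$. It even determines the joint distribution of $X$ and each counterfactual outcome $Z_x$. The number of mediators and their DAG are unknown, and hidden confounders may act additively on all nodes (Theorem~\ref{thm:effect}).
\item Among regular models whose mediators have independent Gaussian noise and also satisfy the knot condition, $P_{X,Z}$ determines the whole model, up to relabelling and affine transformations of the mediators (Theorem~\ref{thm:network}). This resembles the front-door criterion \citep{Pearl}, except that no mediator is observed.
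\item In (a), dense knots cannot be replaced by finitely many (Proposition~\ref{prop:finite}).
\end{enumerate}

\subsection{Related work}

Additive noise models \citep{Hoyer} and causal additive models \citep{CAM} are identifiable under mild conditions when all variables are observed. For hidden mediators without confounding, \citet{Cai} derive a necessary condition for the existence of a backward model and fit the mediators with a variational auto-encoder. \citet{Meier} assume that the direction is identifiable and propose a method for finding it. \citet{Maeda} and \citet{Pham} allow hidden mediators and confounders and give sufficient conditions for orienting pairs of observed variables. \citet{Suzuki} combine such information across data sets, in the tradition of \citet{Tsamardinos}. The guarantees in these papers concern the graph among observed variables. We are not aware of a previous result that identifies the total effect, or the hidden DAG, from two scalar variables when the DAG of mediators is arbitrary.

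In linear non-Gaussian models, hidden mediators are absorbed into the noise, and a confounded effect is in general not unique \citep{HoyerLatent}. Non-linear results on latent structure typically rely on additional measurements of the hidden variables \citep{Ghassami,Kong}.

We borrow several ideas. Regression kink designs use a known kink as a source of exogenous variation \citep{Card}. \citet{Li} use sublinear growth to distinguish effects from Gaussian confounding. \citet{Fefferman} reconstructs a deterministic neural network from its singularities, and \citet{Rolnick} recognize the first layer of a ReLU network by its unbent hyperplanes, as we do in Lemma~\ref{lem:infinity}(c). The first step of Appendix~A follows the theory of common factors of entire functions \citep{ER}.

\section{The formal setting}\label{sec:formal}

\subsection{Additive models for a pair of variables}

\begin{definition}[model]
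A \emph{model} has a finite node set $\{X\}\cup H$, where $H$ consists of $Z$ and the \emph{mediators}. In its DAG, $X$ has no parents, $Z$ has no children, and every mediator lies on a directed path from $X$ to $Z$. With $Y_X=X$ and $Y_Z=Z$, the variables satisfy
\begin{equation}\label{eq:model}
Y_j=\sum_{i\in\pa(j)}f_{ij}(Y_i)+\eps_j .
\end{equation}
The components of the noise vector $\eps$ may be dependent. We write $Z_x$ for the value of $Z$ when the equation for $X$ is replaced by $X=x$ and the noise is kept. Its distribution is $P_Z^{do(X=x)}$.
\end{definition}

Two models are \emph{equivalent} if one arises from the other by relabelling the mediators, replacing mediators $Y_j$ by $a_jY_j+b_j$ with $a_j\ne0$, and moving additive constants between the terms on the right of \eqref{eq:model}. Equivalent models have the same $P_{X,Z}$.

\subsection{Regular models}

Fix an integer $q\ge1$. Throughout, every mechanism $f$ is of class $C^{q-1}$, and $f^{(q-1)}$ has finite one-sided derivatives everywhere. Let $[f](y)$ be its right derivative minus its left derivative at $y$. We call $y$ a \emph{knot} if $[f](y)\ne0$. For $q=1$ knots are kinks, and for $q=3$ they are of the kind found in cubic splines. A finite family of mechanisms is \emph{separated} if each member has a dense set of knots and no two members share a knot.

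\begin{definition}[regular model]
A model is \emph{regular} if the following hold.
\begin{enumerate}[(R1)]
\item $\eps=U+\sigma N$, where $\sigma>0$, $N$ is a standard Gaussian vector, and $U$ is any random vector independent of $N$.
\item The mechanisms leaving $X$ are separated.
\item The mechanisms leaving $X$ are $o(|x|)$ as $|x|\to\infty$.
\item For each edge $i\to j$ leaving a mediator, the right derivative of $f_{ij}$ has finite limits $\alpha^\pm_{ij}$ at $\pm\infty$. Possibly after rescaling the mediators, these slopes are algebraically independent over $\mathbb Q$.
\end{enumerate}
\end{definition}

Lebesgue-almost all slopes are algebraically independent, and the proofs use only finitely many polynomial inequalities between them.

Condition (R1) accommodates hidden confounding. Take a causal additive model with independent Gaussian noise on any DAG in which $X$ is an ancestor of $Z$, and keep the nodes on directed paths from $X$ to $Z$. All their other parents are non-descendants of $X$, and the contributions of these parents can be collected in $U$.

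\begin{example}[small perturbations are regular]
Start from smooth mechanisms whose derivatives converge at $\pm\infty$, with limit zero on the edges leaving $X$. The $\tanh$ networks in the experiments of \citet{JFV} are of this kind. Let $\kappa(y)=\max(y,0)^q e^{-y}$, and add to each mechanism the function
\[
\eta\Big(\xi y+\xi'\sqrt{1+y^2}+\sum_{m\ge1}2^{-m}\kappa(y-t_m)\Big),
\]
omitting the first two terms on the edges leaving $X$. Here $\eta>0$ is arbitrary, and $\xi,\xi',t_m$ are independent standard Gaussians, drawn anew for each edge. The one-sided derivatives of $\kappa$ up to order $q$ are bounded and vanish at $\pm\infty$, so the series can be differentiated termwise. The knots are exactly the $t_m$, and the slopes have a joint density. Almost surely, (R2)--(R4) hold and the mechanisms leaving each mediator are separated as well.
\end{example}

\section{Responses to hidden shifts}

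In this section a \emph{network} is a DAG on a finite set $H\ni Z$, in which every node has a directed path to $Z$, together with mechanisms satisfying (R4). Deleting $X$ from a regular model leaves a network. A \emph{source} is a node without parents in $H$, and every node counts as its own ancestor. For $v\in\R^H$ define recursively
\[
y_j(v)=v_j+\sum_{i\in\pa(j)}f_{ij}(y_i(v)),\qquad \zeta(v)=y_Z(v).
\]
For $C\subset H$ we regard $\R^C$ as a subspace of $\R^H$, with unit vectors $e_j$. Objects belonging to a second network carry a tilde.

\subsection{The network seen from infinity}

Replace each $f_{ij}$ by the function that equals $\alpha^+_{ij}y$ for $y\ge0$ and $\alpha^-_{ij}y$ for $y\le 0$. This turns $y_j$ and $\zeta$ into continuous, piecewise linear, positively homogeneous functions $y_j^\infty$ and $\zeta^\infty$.

Let $s$ assign a sign to each mediator. Give the edge $i\to j$ the weight $\alpha_{ij}^{s_i}$, and let $T^s_{jk}$ be the sum, over directed paths from $j$ to $k$, of the product of the weights. In particular $T^s_{jj}=1$. If $s$ lists the signs of $y^\infty(w)$, with any choice at zeros, then $y_k^\infty(w)=\sum_jT^s_{jk}w_j$. Induction along the DAG shows that, as $t\to+\infty$,
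\begin{equation}\label{eq:first}
\zeta(v+tw)/t\to\zeta^\infty(w).
\end{equation}
If $y^\infty_k(w)\ne0$ for all mediators $k$, then all mediators tend to $\pm\infty$. The same induction, with the mean value inequality, then gives
\begin{equation}\label{eq:second}
\zeta(v+tw)-\zeta(tw)\to\beta\cdot v,\qquad\text{where }\beta_j=T^s_{jZ}.
\end{equation}
We call $\psi_j(t)=\zeta^\infty(te_j)$ the \emph{profile} of node $j$.

\begin{lemma}[generic slopes]\label{lem:infinity}
In every network:
\begin{enumerate}[(a)]
\item $\psi_j(1)$ and $\psi_j(-1)$ are non-zero and distinct. If $\psi_j(t)=\psi_k(at)$ for all $t$, then $j=k$ and $a=1$.
\end{enumerate}
Let $C\subset H$ contain all sources, and restrict $\zeta^\infty$ to $\R^C$.
\begin{enumerate}[(a),start=2]
\item Finitely many hyperplanes divide $\R^C$ into open cells on which $y_k^\infty\ne0$ for all mediators $k$. The gradients of $\zeta^\infty$ on these cells span $\R^C$. In particular, $\zeta^\infty$ has no non-zero period in $\R^C$.
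\item A mediator $j\in C$ is a source if and only if $\zeta^\infty$ is non-differentiable at almost every point of the hyperplane $\{w_j=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims are invariant under rescaling, so let the slopes be algebraically independent. If $j$ is an ancestor of $k$, then $T^s_{jk}$ is a non-zero polynomial in the slopes, and hence a non-zero number. For a mediator $j$, each monomial of $T^s_{jZ}$ contains exactly one slope of an edge leaving $j$, and this slope has superscript $s_j$. Therefore, for all sign vectors $r,r'$,
\begin{equation}\label{eq:generic}
T^s_{jZ}\,T^r_{kZ}\ne\pm\, T^{s'}_{jZ}\,T^{r'}_{kZ}
\quad\text{if $s_j\ne s_j'$ and $k$ is not an ancestor of $j$.}
\end{equation}
The choice $k=Z$ gives $T^s_{jZ}\ne\pm T^{s'}_{jZ}$.

(a) We have $\psi_Z(t)=t$. For a mediator, $\psi_j(1)=T^s_{jZ}$ and $\psi_j(-1)=-T^{s'}_{jZ}$ with $s_j\neq s'_j$. This proves the first claim. Suppose $\psi_j(t)=\psi_k(at)$, so that $a\ne0$. Then the ratios $\psi(1)/\psi(-1)$ of the two nodes are equal or reciprocal. For $j\ne k$ this contradicts \eqref{eq:generic}, with the topologically earlier node in the role of $j$. For $j=k$, a negative $a$ would force $\psi_j(1)=\psi_j(-1)$, and a positive $a$ must equal $1$.

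(b) Take the hyperplanes with normals $(T^s_{ik})_{i\in C}$, for all mediators $k$ and all $s$. The support of such a normal is the non-empty set of ancestors of $k$ in $C$. Off these hyperplanes no mediator vanishes, so the signs are constant on each cell.

Let $j\in C$ be a mediator. Since $y_j^\infty(w)-w_j$ does not depend on $w_j$, the set $\{y^\infty_j=0\}$ is a graph over the other coordinates. For almost all values of those coordinates, the corresponding point lies on exactly one of our hyperplanes. That hyperplane has a normal $n_j=(T^s_{ij})_{i\in C}$, whose $j$th entry is $1$. The two adjacent cells have sign vectors $s',s''$ that differ at $j$. By continuity their gradients differ by a multiple of $n_j$, and the factor is $T^{s'}_{jZ}-T^{s''}_{jZ}\ne0$.

Thus one such $n_j$ lies in the span of the gradients for each mediator $j\in C$. These vectors form a triangular basis of $\R^{C\setminus\{Z\}}$. If $Z\in C$, every gradient has $Z$-entry $1$. So the gradients span $\R^C$. By homogeneity, all positive multiples of a period are periods. A period is therefore orthogonal to all gradients, and is zero.

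(c) For a source, $\{y_j^\infty=0\}=\{w_j=0\}$, and we have just seen that the gradient jumps there. If $j$ is not a source, it has another ancestor in $C$. Then no normal has support $\{j\}$, so $\{w_j=0\}$ is not one of our hyperplanes and almost all its points lie in cells.
\end{proof}

Given two networks, call $j\in H$ and $k\in\tilde H$ \emph{partners with factor $a$} if $\psi_j(t)=\tilde\psi_k(at)$ for all $t$. We then set $Le_j=ae_k$ and extend $L$ linearly. By Lemma~\ref{lem:infinity}(a), each node has at most one partner, and the factor is unique. The two nodes $Z$ are partners with factor $1$. By relabelling and rescaling mediators of the second network, we can give partners the same name and factor $1$.

\subsection{Knots as interventions}

Let $\rho$ be the density of a noise vector $(\eps_X,\eps_H)$ satisfying (R1), and let $p>0$ be the density of $\eps_X$. As a mixture of Gaussians, $\rho$ extends to an entire function with $|\rho(a+\ii b)|\le e^{|b|^2/2\sigma^2}\rho(a)$. Let $\cM$ be the Banach space of complex Borel measures on $\R$ with the total variation norm.

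\begin{definition}[response function]
The \emph{response function} $F:\CC\times\CC^H\to\cM$ of a network with noise density $\rho$ is
\[
F(x,u)(B)=\int 1_B(\zeta(v))\,\rho(x,v-u)\,dv .
\]
\end{definition}

For real arguments, $F(x,u)/p(x)$ is the distribution of $\zeta(u+\eps_H)$ given $\eps_X=x$. As an inequality between measures,
\begin{equation}\label{eq:dom}
|F(x+\ii\xi,u+\ii\eta)|\le e^{(\xi^2+|\eta|^2)/2\sigma^2}F(x,u).
\end{equation}
The map $(x,u)\mapsto\rho(x,\cdot-u)\in L^1$ is locally bounded and weakly holomorphic, so $F$ is entire.

The next lemma says that a response curve determines the scale of the shifted node up to a constant factor.

\begin{lemma}[rigidity of response curves]\label{lem:rigid}
Let $Q(t)=F(x,u+te_j)$ and $\tilde Q(t)=\tilde F(x,\tilde u+te_k)$, where $x,u,\tilde u$ are real. Suppose $Q(t)=\tilde Q(h(t))$ for real $t$ near $0$, where $h$ is real-analytic and $h(0)=0$. Then $j$ and $k$ are partners with some factor $a$, and $h(t)=at$.
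\end{lemma}

The proof is in Appendix~A. We use the lemma to pass from observations to arbitrary shifts of the children of $X$.

\begin{lemma}[from observations to shifts]\label{lem:shifts}
Let $F,\tilde F$ be response functions, and let $C\subset H$ and $\tilde C\subset\tilde H$ be arbitrary. Let the components of $f:\R\to\R^C$ be separated, and likewise those of $\tilde f:\R\to\R^{\tilde C}$.
\begin{enumerate}[(a)]
\item If $C\ne\emptyset$, then $x\mapsto F(x,f(x))$ is not of class $C^q$.
\item If $F(x,f(x))=\tilde F(x,\tilde f(x))$ for all $x\in\R$, then partnership is a bijection between $C$ and $\tilde C$, and
\begin{equation}\label{eq:shifts}
F(x,f(x)+u)=\tilde F(x,\tilde f(x)+Lu)\qquad\text{for all }x\in\R,\ u\in\R^C .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(x)=(x,f(x),\tilde f(x))$. Write $\partial_j$ and $\tilde\partial_k$ for derivatives in $u_j$ and $\tilde u_k$. If $A(x,u,\tilde u)$ is real-analytic near $\Gamma(x)$, the chain rule gives
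\begin{equation}\label{eq:jump}
[A\circ\Gamma](x)=\sum_{j\in C}[f_j](x)\,\partial_jA(\Gamma(x))+\sum_{k\in\tilde C}[\tilde f_k](x)\,\tilde\partial_kA(\Gamma(x)),
\end{equation}
because all other terms of the $q$th derivative are continuous. Each sum has at most one non-zero term.

(a) We show that $x\mapsto\partial_jF(x,f(x))$ vanishes on no interval. Otherwise apply \eqref{eq:jump} to $A=\partial_jF$ at the knots of $f_j$. These are dense, so $\partial_j^2F(x,f(x))$ vanishes on the interval too. By induction all $\partial_j^nF(x,f(x))$ with $n\ge1$ vanish there, and $t\mapsto F(x,f(x)+te_j)$ is constant. This contradicts \eqref{eq:first} and $\psi_j(1)\ne0$. Hence $\partial_jF(x,f(x))\ne0$ on a dense open set. That set contains a knot of $f_j$, and \eqref{eq:jump} with $A=F$ proves (a).

(b) Start with any open interval $I$, which we shrink finitely many times. By the proof of (a), we may assume that $\partial_jF\neq 0$ on $\Gamma(I)$ for all $j\in C$.

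Fix $j\in C$. By \eqref{eq:jump} with $A=F-\tilde F$, every knot of $f_j$ in $I$ is a knot of exactly one $\tilde f_k$, and there
\begin{equation}\label{eq:parallel}
[f_j]\,\partial_jF=[\tilde f_k]\,\tilde\partial_k\tilde F\ne0 .
\end{equation}
A finite union of nowhere dense sets is nowhere dense. After shrinking $I$, there is therefore a single $k$ such that the common knots of $f_j$ and $\tilde f_k$ are dense in $I$. After shrinking again, there is a Borel set $B$ with $\tilde\partial_k\tilde F(B)\ne0$ on $\Gamma(I)$. Near $\Gamma(I)$ define the real-analytic vector field
\[
D=\partial_j+\lambda\,\tilde\partial_k,\qquad \lambda=\frac{\partial_jF(B)}{\tilde\partial_k\tilde F(B)} .
\]
By \eqref{eq:parallel}, $\lambda=[\tilde f_k]/[f_j]$ at the common knots. Thus \eqref{eq:jump} and density yield
\begin{equation}\label{eq:ideal}
A=0\text{ on }\Gamma(I)\quad\Longrightarrow\quad DA=0\text{ on }\Gamma(I)
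\end{equation}
for every $A$ that is real-analytic near $\Gamma(I)$.

Consequently $D^n(F-\tilde F)=0$ on $\Gamma(I)$ for all $n\ge0$. By analyticity, $F-\tilde F$ vanishes along the integral curve of $D$ through $\Gamma(x)$, for each $x\in I$. This means that
\[
F(x,f(x)+te_j)=\tilde F(x,\tilde f(x)+h(t)e_k)
\]
for small $t$, where $h$ is real-analytic, $h(0)=0$ and $h'(0)=\lambda(\Gamma(x))$. By Lemma~\ref{lem:rigid}, $k$ is the partner of $j$, and $\lambda(\Gamma(x))$ equals their factor $a_j$ for every $x\in I$. So \eqref{eq:ideal} also holds for the operator $D_j=\partial_j+a_j\tilde\partial_k$, which has constant coefficients.

Repeat this for every $j\in C$. The arguments remain valid on subintervals, so we end with one interval $I$ on which \eqref{eq:ideal} holds for all $D_j$. Every product of the $D_j$, applied to $F-\tilde F$, then vanishes on $\Gamma(I)$. These values are the derivatives at $u=0$ of the difference of the two sides of \eqref{eq:shifts}. That difference is entire in $u$, so \eqref{eq:shifts} holds for $x\in I$.

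The initial interval was arbitrary and $L$ does not depend on it. Hence \eqref{eq:shifts} holds for a dense set of $x$, and by continuity for all $x$. Every node of $C$ has its partner in $\tilde C$, and the converse follows by symmetry.
\end{proof}

\section{Identification from a single marginal}

\subsection{Interventional distributions}

\begin{theorem}[total effects under hidden mediation and confounding]\label{thm:effect}
If two regular models induce the same $P_{X,Z}$, then for every $x'\in\R$ they induce the same joint distribution of $(X,Z_{x'})$. In particular, they agree on $P_Z^{do(X=x')}$.
\end{theorem}

\begin{proof}
Let $C$ be the set of children of $X$, and let $f:\R\to\R^C$ collect the mechanisms leaving $X$. Moving constants into the noise, assume $f(0)=0$ and $\tilde f(0)=0$. Since $Z_{x'}=\zeta(f(x')+\eps_H)$,
\begin{equation}\label{eq:counterfactual}
P(X\in dx,\ Z_{x'}\in B)=F(x,f(x'))(B)\,dx .
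\end{equation}
Similarly, $P_{X,Z}$ is given by $F(x,f(x))\,dx$. By continuity, $F(x,f(x))=\tilde F(x,\tilde f(x))$ for every $x$. Apply Lemma~\ref{lem:shifts}(b), and relabel and rescale so that $\tilde C=C$ and $L$ is the identity on $\R^C$. If $C$ is empty, then $Z_{x'}=Z$ and we are done. Otherwise $C$ contains all sources of both networks, and
\begin{equation}\label{eq:delta}
F(x,u)=\tilde F(x,u+\delta(x))\quad\text{for }u\in\R^C,\qquad\text{where }\delta=\tilde f-f .
\end{equation}
By \eqref{eq:counterfactual}, it suffices to prove $\delta=0$.

Take any cell of the second network, as in Lemma~\ref{lem:infinity}(b), and a point $w$ in it that also lies in a cell of the first. Let $\beta,\tilde\beta$ be the corresponding vectors in \eqref{eq:second}. Put $d(x)=\tilde\beta\cdot\delta(x)$ and, for $\omega\in\R$,
\begin{equation}\label{eq:r}
r_\omega(x)=\int\rho(x,v)\,e^{\ii\omega\beta\cdot v}\,dv ,
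\end{equation}
and define $\tilde r_\omega$ likewise. These functions of $x$ are entire of order at most $2$. They are non-zero at $x=0$ for small $\omega$, because $r_0=\tilde r_0=p$. By \eqref{eq:second} and dominated convergence, as $t\to\infty$,
\begin{align*}
e^{-\ii\omega\zeta(tw)}\int e^{\ii\omega z}F(x,tw)(dz)&\to r_\omega(x),\\
e^{-\ii\omega\tilde\zeta(tw)}\int e^{\ii\omega z}\tilde F(x,tw+\delta(x))(dz)&\to e^{\ii\omega d(x)}\,\tilde r_\omega(x).
\end{align*}
The two integrals agree by \eqref{eq:delta}. Pass to a sequence of $t$ along which the ratio of the prefactors converges. We obtain a constant $\theta_\omega$ of modulus one such that
\[
r_\omega(x)=\theta_\omega\, e^{\ii\omega d(x)}\,\tilde r_\omega(x)\qquad\text{for all }x\in\R .
\]

For all small $\omega>0$, the function $e^{\ii\omega d}$ thus extends to a meromorphic function $m_\omega=r_\omega/(\theta_\omega\tilde r_\omega)$ of finite order. As $d$ is continuous, it is analytic near $0$, and there $m_\omega'/m_\omega=\ii\omega d'$. So the meromorphic function $m_\omega'/(\omega m_\omega)$ does not depend on $\omega$. Its residues, multiplied by any small $\omega>0$, are integers, and hence they vanish. Therefore $m_\omega$ has neither zeros nor poles. By Hadamard's factorization theorem it is the exponential of a polynomial, so $d$ is a polynomial. By (R3) and $d(0)=0$, it is zero.

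Thus $\delta(x)$ is orthogonal to the gradient of $\tilde\zeta^\infty$ on every cell. Lemma~\ref{lem:infinity}(b) gives $\delta=0$.
\end{proof}

\subsection{The hidden network}

\begin{definition}[front-door model]
A \emph{regular front-door model} is a regular model with two further properties. The mechanisms leaving each mediator are separated. The noise terms of the mediators are independent Gaussians, jointly independent of $(\eps_X,\eps_Z)$.
\end{definition}

The pair $(\eps_X,\eps_Z)$ may still be dependent and non-Gaussian.

\begin{theorem}[reconstruction of the hidden model]\label{thm:network}
Two regular front-door models induce the same $P_{X,Z}$ if and only if they are equivalent.
\end{theorem}

The proof uncovers one mediator at a time. Once we know the response to shifts of a source, we can remove its noise and let it play the role of $X$.

\begin{proof}
Consider networks in which the mechanisms leaving each mediator are separated, and whose noise vector $\eps_H$ satisfies (R1) and has independent components, Gaussian at the mediators. Write $R(u)$ for the distribution of $\zeta(u+\eps_H)$.

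\medskip\noindent\textbf{Claim.} \emph{Let two such networks share a node set $C$ that contains the sources of both, and let $R=\tilde R$ on $\R^C$. Then the networks, with their noise distributions, are equivalent by a transformation that neither relabels nor rescales nodes of $C$.}

\medskip
We use induction on $|H|$. If $H=\{Z\}$, then $C=\{Z\}$, so $\tilde H=\{Z\}$ and the noise distributions agree.

Otherwise choose a source $j$ of $H$, which is a mediator. By \eqref{eq:first}, $\zeta^\infty=\tilde\zeta^\infty$ on $\R^C$. Hence every node of $C$ is its own partner with factor $1$, and by Lemma~\ref{lem:infinity}(c), $j$ is a source of $\tilde H$ too. In both networks, translate $Y_j$ so that its noise is centred. Let $g$ and $\tilde g$ collect the mechanisms leaving $j$, and move constants so that they vanish at $0$. Let $R'$ and $\tilde R'$ belong to the networks with $j$ deleted. This deletion preserves our assumptions and the profiles of the other nodes.

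Fix $u'\in\R^{C\setminus\{j\}}$. Put $K(y)=R'(u'+g(y))$ and $\tilde K(y)=\tilde R'(u'+\tilde g(y))$. Let $\gamma_\tau$ be the centred Gaussian density of variance $\tau$, and let $\tau,\tilde\tau$ be the two noise variances at $j$. Then
\[
(\gamma_\tau*K)(t)=R(u'+te_j)=\tilde R(u'+te_j)=(\gamma_{\tilde\tau}*\tilde K)(t).
\]
The map $(y,u)\mapsto\gamma_1(y)R'(u'+u)$ is a response function. By Lemma~\ref{lem:shifts}(a), $K$ is not smooth, and neither is $\tilde K$. Gaussian convolution is injective on bounded continuous functions. So $\tau<\tilde\tau$ would make $K=\gamma_{\tilde\tau-\tau}*\tilde K$ smooth, and $\tau>\tilde\tau$ is excluded in the same way. Therefore $\tau=\tilde\tau$ and $K=\tilde K$.

Now Lemma~\ref{lem:shifts}(b) shows that the children of $j$ in the two networks are partners. Children outside $C$ have partners outside $C$. Relabel and rescale them so that names agree and all factors are $1$. This does not depend on $u'$. Let $C'$ consist of $C\setminus\{j\}$ and the children of $j$. Since $u'$ was arbitrary, \eqref{eq:shifts} gives
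\[
R'(u+g(y))=\tilde R'(u+\tilde g(y))\qquad\text{for all }y\in\R,\ u\in\R^{C'}.
\]
Taking $y=0$ yields $R'=\tilde R'$ on $\R^{C'}$. The set $C'$ contains the sources of both smaller networks, so the induction hypothesis applies to them.

It remains to show $g=\tilde g$. For each $y$, the vector $b=\tilde g(y)-g(y)$ is a period of $R'$ on $\R^{C'}$. Hence $R'(nw)=R'(n(w+b))$ for all integers $n$ and all $w\in\R^{C'}$. By \eqref{eq:first}, $b$ is a period of $\zeta^\infty$ for the smaller network, and $b=0$ by Lemma~\ref{lem:infinity}(b). This proves the claim.

\medskip
Now let two regular front-door models induce the same $P_{X,Z}$. By the proof of Theorem~\ref{thm:effect}, we may assume that $X$ has the same set $C$ of children in both, that $f=\tilde f$, and that $F=\tilde F$ on $\R\times\R^C$. If $C$ is empty, then $\eps=(X,Z)$ and we are done. Otherwise, integration over $x$ gives $R=\tilde R$ on $\R^C$. By the claim, we may assume that the networks and the distributions of $\eps_H$ coincide.

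The limits following \eqref{eq:r} now give $r_\omega=\tilde r_\omega$ for all $\omega$. If $\rho_{XZ}$ is the density of $(\eps_X,\eps_Z)$, then
\[
r_\omega(x)=\int\rho_{XZ}(x,z)\,e^{\ii\omega z}\,dz\ \prod_{j\in H\setminus\{Z\}}\Exp\, e^{\ii\omega\beta_j\eps_j}.
\]
The product is non-zero and is the same in both models. Hence $\rho_{XZ}=\tilde\rho_{XZ}$, and the models coincide. The converse is immediate.
\end{proof}

\subsection{Remarks on the assumptions}

Condition (R3) excludes a real ambiguity. Adding $bx$ to $f_{XZ}$ and subtracting $b\eps_X$ from $\eps_Z$ changes the effect of $X$, but preserves $P_{X,Z}$ and the other three conditions.

The density of the knots may look like an artefact of our method. However, a finite number of knots is not enough, even if all mechanisms are known.

\begin{proposition}[finitely many knots]\label{prop:finite}
Let $M=f(X)+\eps_M$ and $Z=g(M)+\eps_Z$. Let $f$ be continuous, non-constant and piecewise linear with finitely many pieces. Let $g$ be linear on each half-line, with $g(0)=0$ and two different slopes. Then there are two noise distributions satisfying (R1) that induce the same $P_{X,Z}$ but different $P_Z^{do(X=x')}$ for some $x'$.
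\end{proposition}

\begin{proof}
Let $\ell_1,\dots,\ell_n$ be the distinct affine functions that make up $f$. For constants $b,c_0,\dots,c_n$ and a permutation $\pi$ of $\{0,\dots,n\}$, put
\[
\eps_X=b+N',\qquad \eps_M=c_{\pi(0)}+N_0,\qquad
\eps_Z=N''+\sum_{i=1}^n g\big(\ell_i(\eps_X)+c_{\pi(i)}+N_i\big),
\]
with independent standard Gaussians $N',N'',N_i$. In the first model $\pi$ is an independent, uniformly random even permutation, and in the second an odd one. Given $\pi$ and the $n$ arguments of $g$, the vector $\eps$ is Gaussian with a fixed non-singular covariance. So (R1) holds.

Let $k_\omega(u)=\Exp\, e^{\ii\omega g(u+N_0)}$, and let $\ell_0$ be the constant function $f(x')$. The two values of $\Exp[e^{\ii\omega Z_{x'}}\mid X=x]$ differ by
\[
\frac{2e^{-\omega^2/2}}{(n+1)!}\,\det\big(k_\omega(\ell_i(x)+c_l)\big)_{i,l=0}^n .
\]
For $x'=x$ two rows coincide. Thus the models have the same $P_{X,Z}$.

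Away from two points, the Fourier transform of $e^{\ii g}$ is a non-zero rational function. That of $k_1$ differs from it by a Gaussian factor, so distinct translates of $k_1$ are linearly independent. Choose $x_0$ and $x'$ such that $\ell_0(x_0),\dots,\ell_n(x_0)$ are distinct. We can then choose the $c_l$ such that the determinant is non-zero at $x=x_0$ and $\omega=1$. It is bounded and continuous in $x$, so its average over $X=b+N'$ is non-zero for some $b$. For this $b$, the two distributions of $Z_{x'}$ differ.
\end{proof}

With bounded $f$, generic slopes of $g$ and $q=1$, these models violate only (R2).

\section{Revisiting the prediction of unobserved joint statistics}

\paragraph{The direction need not be known.}
In a regular model with a directed path from $X$ to $Z$, the conditional $P_{Z|X=x}$ is not smooth in $x$, by Lemma~\ref{lem:shifts}(a). If $X$ is not an ancestor of $Z$ and has its own additive Gaussian noise, the conditional is smooth. The marginal thus also distinguishes regular models with a directed path from $X$ to $Z$ from those in which the two roles are exchanged.

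\paragraph{Direct and indirect influence.}
\citet{JFV} point out that additive noise models make the distinction between direct and indirect influence absolute, rather than relative to the observed variables. Theorem~\ref{thm:network} shows how far this goes for regular front-door models. The number of mediators, every arrow between them, and the presence of the arrow $X\to Z$ are all properties of $P_{X,Z}$.

\paragraph{Merging data sets without overlap.}
Suppose that each mediator of a regular front-door model has been recorded separately, in a data set containing no other variable. Suppose also that none of these univariate distributions is symmetric and that no two are affine images of each other. They then fix the names and units left open by Theorem~\ref{thm:network}. Together with $P_{X,Z}$, they determine the joint distribution of all variables, although no two of the data sets share a variable.

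\section{Conclusions}

Among regular additive models, one bivariate marginal determines the effect of every intervention on the cause, despite hidden mediation and additive confounding. Among regular front-door models, it determines the hidden causal model itself, up to equivalence. For these classes, predicting unobserved joint distributions requires no exchangeability of data sets, and it extends to interventions.

Uniqueness holds within the stated classes, and we make no claim about competing models outside them. Our proofs use analytic continuation and yield no stability estimates. Proposition~\ref{prop:finite} suggests that any finite-sample theory must depend on how many knots the data can resolve. It also remains open how much of the hidden network can be recovered when the mediators are confounded.

\appendix
\section*{Appendix A}

Besides the uniformization theorem, the proof of Lemma~\ref{lem:rigid} uses three classical facts.
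\begin{itemize}
\item If $\phi$ is entire and non-constant, $g$ is entire and transcendental, and $\phi\circ g$ has finite order, then $\phi$ has order zero \citep{Polya}.
\item A non-constant entire function $\phi$ of order below $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|\phi(z)|=\infty$. Hence it is unbounded on every unbounded connected set. This is Wiman's theorem \citep[Chapter~8]{Titchmarsh}.
\item An entire function of order at most $2$ that is bounded on the sides of a sector of angle below $\pi/2$ is bounded in the sector. This is the Phragm\'en--Lindel\"of principle \citep[Chapter~5]{Titchmarsh}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By \eqref{eq:dom}, $Q$ has order at most $2$ and is bounded on horizontal strips. Its total mass is $p(x)$ for real $t$, and hence for complex $t$. By \eqref{eq:first}, under $Q(t)/p(x)$ we have
\begin{equation}\label{eq:escape}
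z/|t|\to\psi_j(\pm1)\quad\text{in probability as }t\to\pm\infty .
\end{equation}
The two limits are non-zero and distinct. The same holds for $\tilde Q$. In particular $Q$, $\tilde Q$ and $h$ are non-constant. Extend $h$ holomorphically to a neighbourhood of $0$.

\medskip\noindent\emph{Step 1: there are entire maps $\Phi:\CC\to\cM$ and $g,\tilde g:\CC\to\CC$ with $Q=\Phi\circ g$, $\tilde Q=\Phi\circ\tilde g$, and $g=\tilde g\circ h$ near $0$.}

Call an injective holomorphic map from a disc into $\cM$ a \emph{branch}. We need two local facts. Below, $\ell$ denotes a continuous linear functional on $\cM$.

(i) \emph{Near each point, $Q$ is a branch composed with a non-constant holomorphic function.} Choose $\ell$ with $\ell Q$ non-constant, and a local coordinate $\tau$ in which $\ell Q=c+\tau^n$. Let $d$ be the greatest common divisor of the positive exponents in the Taylor series of $Q$ in $\tau$. Then $Q=S(\tau^d)$ for a holomorphic $S$. If $S(a)=S(b)$, then $b=\theta a$ with $\theta^{n/d}=1$. For $\theta\ne1$, the function $S(\theta a)-S(a)$ is not identically zero, by the choice of $d$. It therefore has no zero in a punctured neighbourhood of $0$. So $S$ is injective near $0$.

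(ii) \emph{If two branches satisfy $S(a_m)=S'(b_m)$ with $a_m,b_m\to0$ and $a_m\ne0$, then their germs at $0$ differ by a biholomorphic change of parameter.} Choose $\ell$ with $\ell S$ non-constant. Then $\ell S'$ is non-constant too, and in suitable coordinates $\ell S=c+a^n$ and $\ell S'=c+b^{n'}$. Write $a_m=\tau_m^{n'}$. Along a subsequence, $b_m=\theta\tau_m^n$ for a fixed root of unity $\theta$. The identity theorem gives $S(\tau^{n'})=S'(\theta\tau^n)$. On a small punctured disc, the left side is $n'$-to-one and the right side is $n$-to-one. Hence $n=n'$ and $S(a)=S'(\theta a)$.

Let $\Sigma$ be the set of germs of branches, up to biholomorphic changes of parameter. Each branch $S$ defines a chart, which sends $a$ to the germ of $S$ at $a$. The transition maps are holomorphic by construction, and $\Sigma$ is Hausdorff by (ii). Evaluation at the base point is a holomorphic map $\Sigma\to\cM$ that is nowhere locally constant. By (i) and (ii), $Q$ and $\tilde Q$ lift to non-constant holomorphic maps $\chi,\tilde\chi:\CC\to\Sigma$ with $\chi=\tilde\chi\circ h$ near $0$.

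Both images lie in one component of $\Sigma$, which is a Riemann surface. Its universal cover is not the disc, since $\chi$ is non-constant. It is not the sphere, since evaluation is non-constant. So it is $\CC$. Let $\Phi$ be the evaluation map pulled back to this cover, and let $g,\tilde g$ be lifts of $\chi,\tilde\chi$ with $g(0)=\tilde g(0)$. These maps have the required properties.

\medskip\noindent\emph{Step 2: $g$ is a polynomial.}

Suppose not, and choose $\ell$ with $\ell\Phi$ non-constant. By P\'olya's theorem, $\ell\Phi$ has order zero. It is bounded on the connected set $g(\R)$, so $g(\R)$ is bounded by Wiman's theorem. Then $Q(\R)=\Phi(g(\R))$ is relatively compact in $\cM$, and hence tight. This contradicts \eqref{eq:escape}.

\medskip\noindent\emph{Step 3: $g$ has degree one.}

Suppose that its leading term is $ct^d$ with $d\ge2$, and put $W(\tau)=\Phi(c\tau^d)$. For large $|\tau|$, the equation $g(t)=c\tau^d$ has a solution $t=\tau+O(1)$. Therefore $W(\tau)=Q(\tau+O(1))$. So $W$ is non-constant, has order at most $2$, and is bounded on $\R$. It is also invariant under multiplication of $\tau$ by $d$th roots of unity.

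If $d$ is odd, $W$ is bounded on $2d$ rays, with angles $\pi/d<\pi/2$ between neighbours. By the Phragm\'en--Lindel\"of principle, every $\ell W$ is bounded and hence constant, a contradiction.

If $d$ is even, then $W(\tau)=W(-\tau)$. Let $J$ be an open interval around $\psi_j(1)$ whose closure avoids $\psi_j(-1)$, and let $\tau\to+\infty$. By \eqref{eq:dom} and \eqref{eq:escape}, the mass of $|W(\tau)|$ outside $\tau J$ tends to zero, and so does the mass of $|W(-\tau)|$ inside $\tau J$. Thus $\|W(\tau)\|\to0$, although $W(\tau)$ has total mass $p(x)>0$. This is again a contradiction.

\medskip
Hence $g$ is affine, and so is $\tilde g$ by the same argument. Therefore $h=\tilde g^{-1}\circ g$ has the form $h(t)=at$ with a real $a\ne0$. The identity $Q(t)=\tilde Q(at)$ extends to all $t$, and \eqref{eq:escape} gives $\psi_j(t)=\tilde\psi_k(at)$.
\end{proof}

\end{document}
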